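\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\USp}{\mathrm{USp}}
\newcommand{\KL}{\mathrm{KL}}

\title{Sums of Small-Bias Generators:\\Limits for Tail Bounds and Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple way to strengthen a small-bias generator is to add several independent copies of it modulo two. Such sums fool low-degree polynomials. They also escape the lower bounds known for threshold tests, which makes them natural candidates for fooling halfspaces with seed length $O(\log n)$. We show that they fail at this task, even when random noise is added to the output.

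Firstly, we show that sums violate Hoeffding's inequality. For all constants $b$ and $t$ there is an $n^{-b}$-biased distribution on $\{\pm1\}^n$ such that, under the sum of $t$ copies, a signed sum of the coordinates reaches $\sqrt{n\log n}$ with probability $n^{\Omega(1)}$ times the Hoeffding bound. This continues the study of derandomized tail bounds by Bun and Steinke (RANDOM 2015) and by Derksen, Ivanov, Lee and Viola (CCC 2024), whose counterexamples provably do not extend to two copies.

Secondly, we show that fooling signed majorities with error $\delta\ge n^{-1/4}$ by sums of arbitrary small-bias generators takes seed length $\Omega(\log n\cdot\log(1/\delta)/\log\log(1/\delta))$, however the seed is divided among the copies. For one-way logarithmic space, the bound is $\Omega(\log^2n/\log\log n)$. With noise, both bounds are tight up to the doubly logarithmic factor.

Both results come from one explicit generator. The Hamming weight of its sum counts the points on a random hyperelliptic curve, and can therefore be analysed with random matrix theory.
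\end{abstract}

\section{Introduction}

A random variable $X\in\{\pm1\}^n$ is \emph{$\eps$-biased} if $|\E[\prod_{i\in S}X_i]|\le\eps$ for every nonempty $S\subseteq[n]$. Such variables can be sampled from $O(\log(n/\eps))$ random bits \cite{NN93,AGHP92}. Write $x\circ y$ for the coordinatewise product of two vectors, and $X^{\oplus t}$ for the product of $t$ independent copies of $X$. In $0/1$ notation this is addition modulo two, so we call $X^{\oplus t}$ the \emph{sum} of $t$ copies.

Throughout, $X$ has bias $n^{-b}$ for an integer $b\ge1$, and
\[k=bt.\]
The sum is $n^{-k}$-biased and costs $\Theta(k\log n)$ random bits. A single $n^{-k}$-biased generator has the same cost, so the issue is whether being a sum brings any further benefit. Sometimes it does: the sum of $t$ copies fools polynomials of degree $t$ over $\F_2$ \cite{BV10,Lov09,Vio09}, while a single generator with exponentially small bias may fail on a quadratic.

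We prove lower bounds for sums against threshold tests. Our bounds also cover a second standard way of strengthening a generator, which is to perturb its output \cite{HLV18,FK18}. For $\rho\in(0,1]$, let $N_\rho\in\{\pm1\}^n$ have independent coordinates of mean $\rho$. We study $X^{\oplus t}\circ N_\rho$, and the choice $\rho=1$ gives the sum without noise. Logarithms are natural unless a base is shown.

\subsection{Tail Bounds for Sums}

Hoeffding's inequality \cite{Hoe63} states that a uniform $Y\in\{\pm1\}^n$ satisfies
\begin{equation}\label{eq:hoeffding}
\PP\left[|Y\cdot r|\ge T\sqrt n\right]\le2e^{-T^2/2}\qquad\text{for all }r\in\{\pm1\}^n.
\end{equation}
Bun and Steinke \cite{BS15} asked which pseudorandom distributions retain this property, especially when $T=\Theta(\sqrt{\log n})$, so that the right side is $1/\poly(n)$. The moment method of Schmidt, Siegel and Srinivasan \cite{SSS95} gives the following sufficient condition, which we prove in the appendix.

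\begin{proposition}\label{prop:upper}
If $Y$ is $n^{-k}$-biased, $n\ge2$, and $2\le T\le\sqrt{k-1}$, then \eqref{eq:hoeffding} holds.
\end{proposition}

For $T=\Theta(\sqrt{\log n})$ this gives seed length $O(\log^2n)$. Bun and Steinke proved that bounded independence cannot do better. They then asked whether some other simple and natural distribution, for example a small-bias one, can. Derksen, Ivanov, Lee and Viola \cite{DILV24a,DILV24b} showed that small bias alone cannot.

These lower bounds use symmetric distributions, meaning those invariant under permuting the coordinates. Derksen et al.\ proved that the sum of just two symmetric $n^{-20j}$-biased distributions is within statistical distance $O_j(n^{-0.3j})$ of uniform \cite[Theorem 13]{DILV24a}. Thus one addition repairs every such counterexample, and they left the power of sums open.

\begin{question}\label{q:tail}
Let $T=\Theta(\sqrt{\log n})$. Are there constants $b$ and $t$ such that $X^{\oplus t}$ satisfies \eqref{eq:hoeffding} for every $n^{-b}$-biased $X$?
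\end{question}

A positive answer would derandomize Hoeffding's inequality with the optimal seed length $O(\log n)$.

\subsubsection{Our Results}

The answer is negative, and the failure is in the exponent.

\begin{theorem}\label{thm:tail}
There are absolute constants $c,C>0$ with the following property. Let $b,t\ge1$ be integers, let $\rho\in(0,1]$, and put $k=bt$ and $\kappa=c\rho^2/k^6$. If $n\ge2^{Ck^3}$ and $\kappa^{-2}\le T\le n^{1/6}$, then there are an $n^{-b}$-biased $X\in\{\pm1\}^n$ and a vector $r\in\{\pm1\}^n$ such that
\[\PP\left[(X^{\oplus t}\circ N_\rho)\cdot r\ge T\sqrt n\right]\ge e^{-(1-\kappa)T^2/2}.\]
\end{theorem}

For constant $b,t,\rho$ and $T=\Theta(\sqrt{\log n})$, the tail exceeds the Hoeffding bound by a factor of $n^{\Omega(1)}$. At $T=n^{1/6}$ the factor is $\exp(\Omega(n^{1/3}))$. The theorem also allows $k$ to grow as a small power of $\log n$. Hence guaranteeing \eqref{eq:hoeffding} at $T=\Theta(\sqrt{\log n})$ by a sum of arbitrary small-bias generators takes seed length $\log^{1+\Omega(1)}n$.

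When $t$ is odd, replacing $X$ by $X\circ r$ makes $r$ the all-ones vector. For even $t$, the same is achieved by making this replacement in one summand.

Theorem \ref{thm:tail} has a limitation. It does not exclude a weaker bound of the form $2e^{-T^2/100}$, which is known to fail for a single small-bias generator \cite[Theorem 8]{DILV24b}. We have not been able to decide whether sums satisfy such a bound.

We now describe the proof. For one generator, the worst tail probability is the value of a linear program, and Bun and Steinke analyse its dual. For a sum, the tail probability has degree $t$ in the law of $X$, so we construct $X$ directly.

Our generator is a variant of the quadratic character construction of Alon, Goldreich, H{\aa}stad and Peralta \cite{AGHP92}. Its coordinates are indexed by the monic irreducible quadratics $P$ over $\F_p$. The seed is a short list of points $a_j\in\F_p$, and coordinate $P$ is the Legendre symbol of $\prod_jP(a_j)$. \emph{Adding copies only lengthens the list.} The weight of the sum is therefore determined by the number of points over $\F_{p^2}$ on a hyperelliptic curve of genus $g=O(k)$.

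By theorems of Deligne and of Katz and Sarnak, the normalised weight is distributed like $\tr U^2+1$, for a random $2g\times2g$ unitary symplectic matrix $U$. This limit is not Gaussian. For even $g$, we show that its moment generating function exceeds the Gaussian one by a factor of $1+1/\poly(g)$ at a suitable point. Using many independent blocks multiplies these factors and gives the theorem.

\subsection{Fooling Halfspaces and Small Space}

A distribution \emph{fools} a Boolean test with error $\delta$ if its acceptance probability is within $\delta$ of that under the uniform distribution. Among the simplest halfspaces are the signed majorities, which accept $y$ when $y\cdot r>0$ for a fixed $r\in\{\pm1\}^n$. Gopalan, Kane and Meka \cite{GKM18} fool all halfspaces with seed length $\tilde O(\log(n/\delta))$, using a construction with several stages. One might hope that a sum of small-bias generators does as well.

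\subsubsection{Our Results}

The same generator rules this out.

\begin{theorem}\label{thm:majority}
There is an absolute constant $C$ with the following property. Let $b,t\ge1$ be integers, let $\rho\in(0,1]$, and put $k=bt$ and $\delta=(\rho/2k)^{Ck}$. If $n\ge\delta^{-4}$, then there are an $n^{-b}$-biased $X\in\{\pm1\}^n$ and a vector $r\in\{\pm1\}^n$ such that
\[\PP\left[(X^{\oplus t}\circ N_\rho)\cdot r>0\right]\ge\tfrac12+\delta.\]
\end{theorem}

For fixed $b,t,\rho$ the error does not tend to zero as $n$ grows. More generally, guaranteeing a small error $\delta\ge n^{-1/4}$ at constant $\rho$ takes seed length
\[\Omega\left(\log n\cdot\frac{\log(1/\delta)}{\log\log(1/\delta)}\right).\]
With noise this is nearly tight. For $\rho\le1/10$, every $n^{-k}$-biased distribution multiplied by $N_\rho$ fools signed majorities with error $O(\rho^{\Omega(k)})$ \cite[Theorem 7]{DILV24a}. So being a sum improves the exponent of the worst-case error by a factor of at most $O(\log 2k)$, and by at most a constant factor when also $\rho\le1/k$.

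Repetition turns Theorem \ref{thm:majority} into a lower bound for read-once branching programs, the nonuniform model of one-way small-space computation.

\begin{corollary}\label{cor:space}
For each $\rho\in(0,1]$ there is $c_\rho>0$ such that the following holds for large $n$. If $bt\le c_\rho\log n/\log\log n$, then there are an $n^{-b}$-biased $X$ and a read-once branching program of width $O(n)$ that distinguishes $X^{\oplus t}\circ N_\rho$ from uniform with advantage $1-\exp(-\Omega(n^{1/4}))$.
\end{corollary}

Forbes and Kelley \cite{FK18} showed that $O(\log n)$-wise independence with constant noise fools such programs. Hence $bt=O(\log n)$ suffices for constant $\rho<1$, and Corollary \ref{cor:space} is tight up to the factor $\log\log n$.

\subsubsection{Related Work}

The question of whether sums of small-bias generators fool one-way logarithmic space is attributed to Reingold and Vadhan (see \cite{LV17}). Meka and Zuckerman \cite{MZ09} gave counterexamples for tests modulo three with constant bias. Bogdanov, Dvir, Verbin and Yehudayoff \cite{BDVY13} gave counterexamples with much smaller bias and a test in $\mathsf{NC}^2$. Lee and Viola \cite{LV17} strengthened both results. They also distinguished the sum of two $n^{-b}$-biased distributions in one-way space $O(b\log n)$. There the space grows with the seed length, whereas in Corollary \ref{cor:space} it is $\log_2n+O(1)$ for all $b$ and $t$ in the stated range.

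We borrow the use of noise to control large parities from \cite{LV17}, and the passage from thresholds to branching programs from \cite{DILV24a}. Bounds on character sums are a classical way to confine the weights of a code. They are applied to bounded independence in \cite[Claim 23]{DILV24b}, but the distributions there are linear and so do not have small bias.

The link between character sums over irreducible polynomials and traces of powers of random matrices is standard in number theory \cite{KS99,Rud10}. Hughes and Rudnick \cite{HR03} studied how linear statistics of these matrices match a Gaussian in their first moments and then depart from it. We use these theories as they stand. Our contribution is a generator that has small bias and keeps this structure under addition, together with the bounds that follow.

\section{The Generator}\label{sec:generator}

This section has three steps.
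\begin{itemize}
\item[\S\ref{sec:construction}] We define $X$, bound its bias, and express the weight of its sum through a character sum $Z$.
\item[\S\ref{sec:continuous}] We replace $Z$ by a continuous random variable $W$ that does not depend on $n$.
\item[\S\ref{sec:mgf}] We measure how far $W$ is from a Gaussian.
\end{itemize}
Fix a sufficiently large even absolute constant $g_0$, and set
\[g=g_0k,\qquad d=2g/t=2g_0b,\qquad\nu=g+1.\]
Thus $g$ is large and even, and $\nu$ is odd.

\subsection{The Construction}\label{sec:construction}

Let $p$ be an odd prime and let $\chi$ be the Legendre symbol on $\F_p$. We need Weil's bound.

\begin{theorem}[see {\cite[Theorem 5.41]{LN97}}]\label{thm:weil}
If $G\in\F_p[x]$ is squarefree of degree $e\ge1$, then $|\sum_{a\in\F_p}\chi(G(a))|\le(e-1)\sqrt p$.
\end{theorem}

Let $\mathcal P$ be the set of monic irreducible quadratics over $\F_p$. It has $m=p(p-1)/2$ elements. These polynomials have no roots in $\F_p$, so each $a\in\F_p$ gives a sign vector
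\[L(a)=\big(\chi(P(a))\big)_{P\in\mathcal P}\in\{\pm1\}^m.\]
For a tuple $\mathbf a=(a_1,\dots,a_{2g})\in\F_p^{2g}$, define
\[y(\mathbf a)=-L(0)\circ L(a_1)\circ\dots\circ L(a_{2g}),\qquad Z(\mathbf a)=\frac2p\sum_{P\in\mathcal P}y(\mathbf a)_P.\]

The generator has two parameters: the number of blocks $B$, and the weight $\alpha$ with which each block contributes its value of $Z$.

\begin{proposition}\label{prop:generator}
Suppose $n\ge2^{Ck}$ for a large enough absolute constant $C$. Let $1\le B\le n^{1/3}$ be an integer, and let $0<\alpha\le\rho/(8\sqrt B)$. Then there are a prime $p\ge\frac12\sqrt{n/B}\ge n^{1/4}$, an $n^{-b}$-biased $X$, and $r\in\{\pm1\}^n$ such that $Y=r\circ X^{\oplus t}\circ N_\rho$ can be sampled as follows.

First draw $\mathbf a^1,\dots,\mathbf a^B\in\F_p^{2g}$ uniformly and independently. Given these tuples, the bits $Y_i$ are independent, and their means $\theta_i\in[-\frac12,\frac12]$ satisfy
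\begin{equation}\label{eq:means}
\sum_{i=1}^n\theta_i=\alpha\sqrt n\sum_{j=1}^BZ(\mathbf a^j),\qquad
v:=\frac1n\sum_{i=1}^n(1-\theta_i^2)=1-2\alpha^2B\left(1-\frac1p\right).
\end{equation}
\end{proposition}

\begin{proof}
By Bertrand's postulate there is a prime $p$ between $\frac12\sqrt{n/B}$ and $\sqrt{n/B}$. Then $Bm\le n$. Put
\[\tau=2\alpha\sqrt n/p\le4\alpha\sqrt B\le\rho/2.\]
Let $X$ consist of $B$ independent blocks of length $m$, followed by $n-Bm$ uniform bits. Each block is
\[L(a_1)\circ\dots\circ L(a_d)\circ N_{(\tau/\rho)^{1/t}},\]
where $a_1,\dots,a_d\in\F_p$ are uniform and independent.

We first bound the bias. A parity that contains one of the uniform bits has mean zero. The mean of any other parity is a product over blocks, so it suffices to treat a set $S\subseteq\mathcal P$ of size $s\ge1$ within one block. The polynomial $\prod_{P\in S}P$ is squarefree of degree $2s$. By Theorem \ref{thm:weil}, the bias on $S$ is at most
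\[\min\{1,2s/\sqrt p\}^d\cdot2^{-s/t}.\]
If $s\le p^{1/4}/2$, the first factor is at most $p^{-d/4}\le n^{-d/16}\le n^{-b}$. Otherwise the second factor is at most $n^{-b}$, because $p^{1/4}\ge n^{1/16}\ge2k\log_2n$.

Now let $r$ equal $-L(0)$ on each block and $1$ elsewhere. The $t$ copies contribute $dt=2g$ points to each block, so block $j$ of $Y$ has the law of $y(\mathbf a^j)\circ N_\tau$. Its vector of conditional means is $\tau y(\mathbf a^j)$. The entries of this vector sum to $\tau pZ(\mathbf a^j)/2=\alpha\sqrt n\,Z(\mathbf a^j)$, and their squares sum to $\tau^2m=2\alpha^2n(1-1/p)$. The remaining bits have mean zero.
\end{proof}

\subsection{A Continuous Version}\label{sec:continuous}

Let $F\in\F_p[x]$ be squarefree of degree $2g+1$. The curve $y^2=F(x)$ has genus $g$ and one point at infinity. Its normalised Frobenius is a conjugacy class $U_F$ in the group $\USp(2g)$ of unitary symplectic matrices. The curve has $p^2+1-p\tr U_F^2$ points over $\F_{p^2}$. Equivalently,
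\begin{equation}\label{eq:count}
\sum_{u\in\F_{p^2}}\chi_2(F(u))=-p\tr U_F^2,
\end{equation}
where $\chi_2(w)=\chi(w^{p+1})$ is the quadratic character of $\F_{p^2}$.

These classes become equidistributed when a single root of $F$ varies.

\begin{theorem}[Deligne; Katz and Sarnak]\label{thm:ks}
Let $f\in\F_p[x]$ be squarefree of degree $2g$. For every nontrivial irreducible representation $\Lambda$ of $\USp(2g)$,
\[\Bigg|\sum_{a\in\F_p:\,f(a)\ne0}\tr\Lambda\big(U_{f(x)(x-a)}\big)\Bigg|\le(2g-1)\dim(\Lambda)\sqrt p.\]
\end{theorem}

This is Deligne's equidistribution theorem on a curve \cite{Del80}, in the explicit form of \cite[\S3.6]{Kat88}. It applies because the family $y^2=f(x)(x-a)$ is tame and has geometric monodromy group $\mathrm{Sp}(2g)$ \cite[\S10.1, Theorem 10.1.16]{KS99}. The factor $2g-1$ is minus the Euler characteristic of the parameter space, which is the affine line with $2g$ points removed.

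Let $U$ be Haar distributed on $\USp(2g)$, and define
\[W=\tr U^2+1.\]
For uniform $\mathbf a\in\F_p^{2g}$, let $\G$ be the event that $0,a_1,\dots,a_{2g}$ are distinct. A union bound gives $\PP[\G]\ge1-3g^2/p$.

\begin{lemma}\label{lem:transfer}
Let $p\ge4g$. Then $|Z|\le3g$ on $\G$. Moreover, every entire function $\varphi(z)=\sum_j\varphi_jz^j$ satisfies
\[\big|\E[\varphi(Z)\mid\G]-\E[\varphi(W)]\big|\le\frac{5g}{\sqrt p}\sum_{j\ge0}|\varphi_j|(5g^2)^j.\]
\end{lemma}

\begin{proof}
Fix $\mathbf a\in\G$, put $a_0=0$, and apply \eqref{eq:count} to $F=\prod_{j=0}^{2g}(x-a_j)$. Every nonzero element of $\F_p$ is a square in $\F_{p^2}$, so the points $u\in\F_p$ contribute $p-(2g+1)$.

The other points form conjugate pairs, one pair for each $P\in\mathcal P$. If $u$ is a root of $P$ and $a\in\F_p$, then $(u-a)^{p+1}=P(a)$. Hence $\chi_2(F(u))=-y(\mathbf a)_P$, and these points contribute $-pZ$ in total. We conclude that
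\begin{equation}\label{eq:Z}
Z=\tr U_F^2+1-\frac{2g+1}p.
\end{equation}
In particular $|Z|\le3g$.

The function $\tr U^2$ is the character of the symmetric square of the standard representation minus that of its exterior square. So $(\tr U^2+1)^j$ is the difference of the characters of two representations whose dimensions add up to $(4g^2+1)^j\le(5g^2)^j$. Split them into irreducibles. The trivial ones contribute exactly $\E[W^j]$.

For the others, condition on $\G$ and on $a_1,\dots,a_{2g-1}$. Then $a_{2g}$ is uniform among the $p-2g\ge p/2$ nonroots of $f=\prod_{j=0}^{2g-1}(x-a_j)$. Theorem \ref{thm:ks} gives
\[\big|\E[(\tr U_F^2+1)^j\mid\G]-\E[W^j]\big|\le4g(5g^2)^j/\sqrt p.\]
The last term of \eqref{eq:Z} changes the $j$th power by at most $j(3g)^j/p\le(5g^2)^j/p$. This proves the bound for $\varphi(z)=z^j$, and the general case follows by summing over $j$.
\end{proof}

\subsection{The Moment Generating Function}\label{sec:mgf}

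A centred Gaussian of variance two has moment generating function $e^{\lambda^2}$. We compare $W$ with it through the entire function
\[D(\lambda)=e^{-\lambda^2}\,\E[e^{\lambda W}].\]
The following identity of Basor and Ehrhardt evaluates $D$ exactly. They state it for Toeplitz-minus-Hankel determinants, which are averages over $\USp(2g)$ by the Weyl integration formula. See \cite{CJ24} for the matrix form.

\begin{theorem}[\cite{BE09}]\label{thm:be}
Let $q(z)=\sum_{l\ge1}q_lz^l$ be a complex polynomial, and define $c_l$ by $\exp(q(1/z)-q(z))=\sum_{l\in\mathbb Z}c_lz^l$. For Haar distributed $U\in\USp(2g)$,
\[\E\Big[\exp\Big(\sum_{l\ge1}q_l\tr U^l\Big)\Big]=\exp\Big(\frac12\sum_{l\ge1}lq_l^2-\sum_{l\ge1}q_{2l}\Big)\cdot\det\Big(I-(c_{i+j+2})_{i,j\ge g}\Big),\]
where the last factor is a Fredholm determinant.
\end{theorem}

Take $q(z)=\lambda z^2$. By the generating function of the Bessel functions, $c_{2l}=(-1)^lJ_l(2\lambda)$, and the odd coefficients vanish. Since $\nu=g+1$ is odd, we obtain $D(\lambda)=\det(I+H)$, where for $i,j\ge0$
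\[H_{ij}=\begin{cases}(-1)^lJ_{\nu+l}(2\lambda)&\text{if }i+j=2l,\\0&\text{if }i+j\text{ is odd.}\end{cases}\]
The trace of $H$ is $\sum_{l\ge0}(-1)^lJ_{\nu+l}(2\lambda)$, and its trace norm is at most
\[h:=\sum_{i,j}|H_{ij}|=\sum_{l\ge0}(2l+1)\,|J_{\nu+l}(2\lambda)|.\]
The term of order $j$ in the Fredholm expansion is at most $h^j/j!$ in absolute value. Therefore
\begin{equation}\label{eq:fredholm}
|D(\lambda)-1-\tr H|\le e^h-1-h\le h^2\qquad\text{whenever }h\le1.
\end{equation}

We need two estimates. The first finds a real point where $D$ is noticeably larger than one, and is used for Theorem \ref{thm:tail}.

\begin{lemma}\label{lem:large}
There is $\lambda\in(0,g]$ such that $D(\lambda)\ge1+1/(5g^4)$.
\end{lemma}

\begin{proof}
We use three classical facts \cite{Wat44}:
\begin{itemize}
\item $J_l(x)>0$ when $0<x\le l$;
\item $J_{l-1}(x)+J_{l+1}(x)=(2l/x)J_l(x)$;
\item $\nu^{1/3}J_\nu(\nu)$ tends to a positive constant as $\nu\to\infty$.
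\end{itemize}
As $J_\nu(0)=0$ and $\nu$ is large, there is $x\in(0,\nu]$ with $J_\nu(x)=(\nu+2)^{-4}$. Put $\lambda=x/2$ and $u_l=J_{\nu+l}(x)$.

The sequence $(u_l)_{l\ge0}$ is positive, tends to zero, and satisfies $u_{l-1}+u_{l+1}\ge(2+2/\nu)u_l$ for $l\ge1$. It is therefore convex and decreasing. By convexity,
\[\tr H=\sum_{l\text{ even}}(u_l-u_{l+1})\ge\frac12\sum_{l\ge0}(u_l-u_{l+1})=\frac{u_0}2.\]
Since $u_{l+1}\le u_l$, we also have $u_{l-1}\ge(1+2/\nu)u_l$. Thus
\[h\le u_0\sum_{l\ge0}(2l+1)\left(\frac\nu{\nu+2}\right)^l\le\frac{(\nu+2)^2}2\,u_0,\]
and so $h^2\le u_0/4$. Now \eqref{eq:fredholm} gives $D(\lambda)\ge1+u_0/4\ge1+1/(5g^4)$.
\end{proof}

The second estimate describes $D$ near the origin, and is used for Theorem \ref{thm:majority}. It shows that the first moment in which $W$ differs from the Gaussian has odd order $\nu$.

\begin{lemma}\label{lem:small}
For complex $\lambda$ with $|\lambda|\le1/2$,
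\[\left|D(\lambda)-1-\frac{\lambda^\nu}{\nu!}\right|\le\frac{10|\lambda|^{\nu+1}}{\nu!}.\]
\end{lemma}

\begin{proof}
The series $J_l(2\lambda)=\sum_{i\ge0}(-1)^i\lambda^{l+2i}/(i!\,(l+i)!)$ gives $|J_l(2\lambda)|\le3|\lambda|^l/l!$ for $|\lambda|\le1$. As $\nu$ is large, $h\le4|\lambda|^\nu/\nu!$ on this disc.

By \eqref{eq:fredholm}, the Taylor series of $D$ begins $1+\lambda^\nu/\nu!$, and $|D(\lambda)-1|\le5/\nu!$ on the unit circle. Cauchy's estimate bounds each later Taylor coefficient by $5/\nu!$. Summing the geometric series completes the proof.
\end{proof}

\section{Tail Bounds for Sums}\label{sec:tail}

We prove Theorem \ref{thm:tail} by a change of measure, as in the lower bound of Cram\'er's theorem. Moving the mean of a variance-two Gaussian by $\mu$ costs at least $\mu^2/4$ in relative entropy. We first show that $Z$ can be moved more cheaply, and then collect this saving from every block.

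\subsection{Tilting One Block}

\begin{lemma}\label{lem:tilt}
Let $p\ge e^{11g^3}$ and $\eta=1/(10g^4)$. There is a distribution $Q$ on $\F_p^{2g}$, supported on $\G$, such that $\mu=\E_Q[Z]$ lies in $(0,3g]$ and
\[\KL(Q\,\|\,\mathrm{uniform})\le\mu^2/4-\eta.\]
\end{lemma}

\begin{proof}
Take $\lambda$ from Lemma \ref{lem:large}, and let $M=\E[e^{\lambda Z}\mathbf 1_\G]$. Apply Lemma \ref{lem:transfer} to $\varphi(z)=e^{\lambda z}$. The error is at most $5ge^{5g^3}/\sqrt p\le5ge^{-g^3/2}$, so
\[M\ge\left(1-\frac{3g^2}p\right)e^{\lambda^2}\left(1+\frac1{5g^4}-5ge^{-g^3/2}\right)\ge e^{\lambda^2+\eta}.\]
Let $Q$ have density $e^{\lambda Z}\mathbf 1_\G/M$ with respect to the uniform distribution. Then
\[0\le\KL(Q\,\|\,\mathrm{uniform})=\lambda\mu-\log M\le\lambda\mu-\lambda^2-\eta\le\mu^2/4-\eta.\]
These inequalities also force $\mu>0$. Finally, $\mu\le3g$ by Lemma \ref{lem:transfer}.
\end{proof}

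\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
Take $c=10^{-4}g_0^{-6}$, so that $\kappa=\rho^2/(10^4g^6)$. Set
\[T'=(1+\kappa)T,\qquad B=\left\lfloor\left(\frac{\rho T}{12g}\right)^2\right\rfloor,\qquad\beta=\frac{T'}{\sqrt n}.\]
The assumptions on $T$ give $\rho^2T^2/(200g^2)\le B\le n^{1/3}$.

The prime $p$ chosen in the proof of Proposition \ref{prop:generator} depends only on $n$ and $B$. It satisfies $p\ge n^{1/4}\ge e^{11g^3}$ when $C$ is large. Take $Q$, $\mu$ and $\eta$ from Lemma \ref{lem:tilt}, and put
\[\alpha=\frac\mu{2T'}.\]
Since $\mu\le3g$, we have $\alpha\sqrt B\le\rho/8$. Let $X$, $r$ and $Y$ be given by Proposition \ref{prop:generator}. From $n\ge T^6$ and $T\ge\kappa^{-2}$ we get
\begin{equation}\label{eq:parameters}
1/p\le\kappa,\qquad2\beta\le\kappa,\qquad B\eta\ge10\kappa\cdot T^2/2.
\end{equation}

Let $\PP$ be the joint law of $\mathbf a^1,\dots,\mathbf a^B$ and $Y$, and let $A$ be the event $\sum_iY_i\ge T\sqrt n$. We must bound $\PP[A]$ from below. Define a second law $\QQ$, in which the tuples are drawn independently from $Q$. Given the tuples, the bits are independent, and $Y_i$ has mean $\theta_i+\beta(1-\theta_i^2)$.

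\medskip\noindent\emph{The event $A$ is likely under $\QQ$.}
By \eqref{eq:means} and $\mu=2\alpha T'$,
\[\E_\QQ\Big[\sum_iY_i\Big]=\alpha\sqrt n\,B\mu+\beta nv=T'\sqrt n\,(2\alpha^2B+v).\]
Also by \eqref{eq:means},
\begin{equation}\label{eq:variance}
1\le2\alpha^2B+v\le1+1/p.
\end{equation}
So the mean is at least $(1+\kappa)T\sqrt n$. Conditioning on the tuples shows that the variance is at most $n+\alpha^2nB(3g)^2\le g^2n$. By Chebyshev's inequality,
\[\QQ[A]\ge1-\frac{g^2}{\kappa^2T^2}\ge1-\kappa.\]

\medskip\noindent\emph{The relative entropy is small.}
The relative entropy of a sign with mean $x$ from a sign with mean $\theta$ vanishes to first order at $x=\theta$, and has second derivative $1/(1-x^2)$ in $x$. If $|\theta|\le1/2$ and $\theta\le x\le\theta+\beta(1-\theta^2)$, then $1-x^2\ge(1-\theta^2)(1-2\beta)$. Hence bit $i$ contributes at most $\beta^2(1-\theta_i^2)/(2(1-2\beta))$.

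The chain rule and Lemma \ref{lem:tilt}, followed by \eqref{eq:parameters} and \eqref{eq:variance}, give
\begin{align*}
\KL(\QQ\,\|\,\PP)&\le B\left(\frac{\mu^2}4-\eta\right)+\frac{T'^2v}{2(1-2\beta)}
\le\frac{T'^2}2\cdot\frac{2\alpha^2B+v}{1-2\beta}-B\eta\\
&\le\frac{T^2}2\left(\frac{(1+\kappa)^3}{1-\kappa}-10\kappa\right)\le(1-5\kappa)\frac{T^2}2.
\end{align*}

\medskip\noindent\emph{Conclusion.}
The data processing inequality, applied to the indicator of $A$, gives $\KL(\QQ\,\|\,\PP)\ge\QQ[A]\log(1/\PP[A])-\log2$. Since $\log2\le\kappa T^2/2$,
\[\log\frac1{\PP[A]}\le\frac{1-4\kappa}{1-\kappa}\cdot\frac{T^2}2\le(1-\kappa)\frac{T^2}2.\qedhere\]
\end{proof}

\section{Fooling Halfspaces and Small Space}\label{sec:halfspaces}

\subsection{Lower Bound for Majority}

For majority we use a single block and take
\[\alpha=\frac\rho{10g^2}.\]
The normalised weight of $Y$ is then close in law to
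\[V=\alpha W+\sqrt{1-2\alpha^2}\,G,\]
where $G$ is an independent standard Gaussian. We first show that the sign of $V$ is biased.

\begin{lemma}\label{lem:sign}
$\big|\PP[V>0]-\frac12\big|\ge\alpha^{2\nu}/(4\pi)$.
\end{lemma}

\begin{proof}
The characteristic function of $V$ is $\psi(\xi)=e^{-\xi^2/2}D(i\alpha\xi)$. By Fourier inversion,
\[\PP[V>0]-\frac12=\frac1\pi\int_0^\infty\frac{\operatorname{Im}\psi(\xi)}\xi\,d\xi.\]
We split the integral at $R=1/(2\alpha)$. Write $M_j=\int_0^\infty\xi^je^{-\xi^2/2}\,d\xi$. Then $M_{\nu-1}\ge1$ and $M_{\nu+1}=\nu M_{\nu-1}$. The Cauchy--Schwarz inequality gives $M_\nu\le\sqrt\nu\,M_{\nu-1}$.

Since $\nu$ is odd, Lemma \ref{lem:small} shows that on $[0,R]$
\[\left|\operatorname{Im}D(i\alpha\xi)-(-1)^{g/2}\frac{(\alpha\xi)^\nu}{\nu!}\right|\le\frac{10(\alpha\xi)^{\nu+1}}{\nu!}.\]
Also $\int_R^\infty\xi^{\nu-1}e^{-\xi^2/2}\,d\xi\le2\alpha M_\nu$. So the integral over $[0,R]$ has absolute value at least
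\[\frac{\alpha^\nu}{\nu!}\,(M_{\nu-1}-12\alpha M_\nu)\ge\frac{\alpha^\nu}{2\,\nu!}\ge\frac{\alpha^{2\nu}}2.\]

Beyond $R$, the Gaussian summand of $V$ gives $|\psi(\xi)|\le e^{-\xi^2/4}$. This part of the integral is therefore at most $e^{-R^2/4}=e^{-1/(16\alpha^2)}$ in absolute value. That is less than $\alpha^{2\nu}/4$, because $1/\alpha\ge10g^2$ and $g$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:majority}]
Apply Proposition \ref{prop:generator} with $B=1$ and the above $\alpha$, so that $p\ge\sqrt n/2$. Let $\Phi$ be the standard Gaussian distribution function. By the Berry--Esseen theorem and \eqref{eq:means},
\[\PP\Big[\sum_iY_i>0\ \Big|\ \mathbf a\Big]=\Phi\big(\alpha Z/\sqrt v\big)+O(n^{-1/2}).\]
Replacing $v$ by $1-2\alpha^2$ changes the right side by $O(1/p)$, uniformly in $Z$. The main term becomes $\varphi(Z)$, where
\[\varphi(z)=\Phi(\sigma z),\qquad\sigma=\frac\alpha{\sqrt{1-2\alpha^2}}\le\frac1{5g^2}.\]
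This function is entire, and its Taylor coefficients satisfy
\[\sum_j|\varphi_j|(5g^2)^j\le\frac12+\frac1{\sqrt{2\pi}}\int_0^1e^{x^2/2}\,dx\le2.\]
Moreover $\E[\varphi(W)]=\PP[V>0]$. Lemma \ref{lem:transfer} and the bound on $\PP[\G]$ now give
\[\PP\Big[\sum_iY_i>0\Big]=\PP[V>0]+O\big(gn^{-1/4}\big).\]
The same estimate holds with both inequalities reversed.

The error is $O(g\delta)$, since $n\ge\delta^{-4}$. On the other hand, $\alpha^{2\nu}\ge(\rho/2k)^{O(k)}$. For large $C$, the advantage in Lemma \ref{lem:sign} thus exceeds the error by at least $\delta$. So one of the events $\sum_iY_i>0$ and $\sum_iY_i<0$ has probability at least $\frac12+\delta$. In the second case, replace $r$ by $-r$.
\end{proof}

\subsection{Extending the Lower Bound to Branching Programs}

The argument follows \cite[Corollary 11]{DILV24a}.

\begin{proof}[Proof of Corollary \ref{cor:space}]
Let $\ell=\lfloor\sqrt n\rfloor$, and apply Theorem \ref{thm:majority} with $\ell$ and $3b$ in place of $n$ and $b$. For small $c_\rho$, the advantage $\delta=(\rho/6k)^{3Ck}$ is at least $\ell^{-1/4}$, as the theorem requires.

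Let $X$ consist of $\ell$ independent samples of the resulting distribution, padded to length $n$ with uniform bits. Its bias is at most $\ell^{-3b}\le n^{-b}$.

The program evaluates the signed majority on each of the $\ell$ segments, and accepts if at least a $\frac12+\frac\delta2$ fraction of them are positive. It keeps two counters, each with $\ell+1$ values, so its width is $O(n)$.

The segments are independent under both input distributions. Each is positive with probability at most $\frac12$ under the uniform distribution, and at least $\frac12+\delta$ under $X^{\oplus t}\circ N_\rho$. By Hoeffding's inequality, the program errs in each case with probability at most $e^{-\delta^2\ell/2}\le e^{-\sqrt\ell/2}$.
\end{proof}

\section{Further Work}

Do sums satisfy a tail bound with a weaker constant in the exponent? Specifically, is there an absolute $c>0$ such that, for each fixed $b$ and large $n$, the sum $Y$ of any two $n^{-b}$-biased distributions satisfies
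\[\PP\left[|Y\cdot r|\ge T\sqrt n\right]\le2e^{-cT^2}+n^{-cb}\quad?\]
Our violation $\kappa$ tends to zero as $b$ grows, so it does not settle this. A positive answer would still give Chernoff-type bounds with optimal seed length. For \eqref{eq:hoeffding} itself, at $T=\Theta(\sqrt{\log n})$, we have placed the required value of $bt$ between $\log^{\Omega(1)}n$ and $O(\log n)$. It would be good to close this gap.

Does the sum of $\poly(\log n)$ small-bias generators, without noise, fool one-way logarithmic space? Our distinguisher depends on the gap between $W$ and a Gaussian, which decays like $g^{-\Theta(g)}$. It therefore stops working beyond $g=\Theta(\log n/\log\log n)$, and a counterexample with more copies would need a different test or a different generator.

\appendix
\section{Upper Bound for Small Bias}

The following argument is the standard moment method \cite{SSS95}, with attention to the constants.

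\begin{proof}[Proof of Proposition \ref{prop:upper}]
Choose an even integer $j$ with $|j-T^2|\le1$, so that $4\le j\le k$. Expand $(Y\cdot r)^j$ into $n^j$ monomials. At most $(j-1)!!\,n^{j/2}$ of them are constant, and each of the others has mean at most $n^{-k}$ in absolute value. Therefore
\[\E\left[\left(\frac{Y\cdot r}{\sqrt n}\right)^j\right]\le(j-1)!!+n^{j/2-k}\le\frac76\,(j-1)!!\le\frac{7\sqrt2}6\left(\frac je\right)^{j/2}.\]
By Markov's inequality and $\log x\le x-1$,
\[\PP\left[|Y\cdot r|\ge T\sqrt n\right]\le\frac{7\sqrt2}6\exp\left(-\frac{T^2}2+\frac{(j-T^2)^2}{2T^2}\right)\le\frac{7\sqrt2}6\,e^{1/8}e^{-T^2/2}\le2e^{-T^2/2}.\qedhere\]
\end{proof}

\end{document}
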